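# The Price of an Unknown Spatial Covariance for Structure Identification in Ultrahigh-Dimensional Image-on-Scalar Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how weak a covariate effect on an imaging response can be and still be classified as zero, constant, or spatially varying. There are $n$ subjects, $N$ pixels, and $p\ge n$ sub-Gaussian covariates with a well-conditioned covariance matrix, of which $K$ are active. The errors consist of sub-Gaussian pixel noise and a subject-level process with bounded kurtosis, known smoothness $m$, and unknown covariance. Suppose that the effects lie in a spline space of dimension $O(\log p)$ and that $K(K+\log p)$ is at most a small multiple of $n$. We determine the minimax signal threshold, up to constants, at every resolution. In squared Mahalanobis distance it is $R\log(p)/n$, against $\log(p)/n$ for a known covariance, where for $m\ge1$
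$$R\asymp 1+(N/n^m)^{1/(2m+1)}+N/n^{m+1}.$$
A logarithmic number of convex programs attains the threshold. If $K=o(n^{1/2})$, the procedure also gives asymptotically normal estimators of the constant coefficients, with minimax optimal rates that can be faster than root-$n$. Varying effects of arbitrary shape are identified at $L_2$ strength of order $\{\log(p)/n\}^{1/2}$.

**Keywords:** Bivariate splines; Covariance adjustment; Imaging data; Minimax lower bound; Varying coefficient models.

## 1. Introduction

Imaging genetics relates thousands of measurements on each subject to a very large number of scalar predictors, most of which have small effects or none. Measurements within an image are strongly correlated. In principle this correlation helps, because one part of an image can be used to cancel the noise in another. In practice it has to be learned from far fewer subjects than there are pixels.

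We consider the spatially varying coefficient model on pixels $\boldsymbol s_1,\dots,\boldsymbol s_N$ in a planar domain,
$$Y_i(\boldsymbol s_j)=\sum_{k=1}^pX_{ik}f_k(\boldsymbol s_j)+\eta_i(\boldsymbol s_j)+\varepsilon_{ij},\qquad i=1,\dots,n. \tag{1}$$
Here $\eta_i$ is a subject-level process, $\varepsilon_{ij}$ is measurement error, and all variables have mean zero. Structure identification means recovering the set $\mathcal A_c$ of nonzero constant coefficients and the set $\mathcal A_v$ of nonconstant coefficients.

Li, Wang, and Wang (2021) posed this problem and solved it with doubly penalized bivariate splines. Their Theorem 4 gives consistent identification for a fixed number of effects that are bounded away from zero, with $\log p=o(n^{1/2})$ under their recommended initial estimator. Their Theorem 6 gives root-$n$ normality for the constant coefficients. For general functional responses, Barber, Reimherr, and Schill (2017) obtained lasso estimation rates. Fan and Reimherr (2017) proved selection consistency for $K$ effects with norms of larger order than $K\{\log(p)/n\}^{1/2}$, under Gaussian errors and an irrepresentable condition. Estimation and inference with a fixed number of covariates were studied by Yu et al. (2021) and Reimherr, Sriperumbudur, and Kang (2019). The selection results above measure signal in a norm that ignores the error covariance, and in such a norm $\{\log(p)/n\}^{1/2}$ is a worst-case barrier.

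Using the covariance is an old idea. In growth curve models it amounts to regressing on contrasts of the response (Rao 1965; Khatri 1966), and Hu and Yan (2008) gave asymptotic theory for a fixed number of measurements. Chen, Goldsmith, and Ogden (2016) whitened curves before selection, with fixed numbers of covariates and basis functions. Adjustment by negative control outcomes (Gagnon-Bartsch and Speed 2012) and minimum variance portfolios (Chang et al. 2026) rest on the same principle. Closest to our approximation step are the prediction bounds of Bing et al. (2021) for latent factor regression, in which $J$ noisy features inflate the error by a factor of order $1+J/n$. We know of no published result that determines how much of the gain from a known covariance survives in ultrahigh-dimensional structure identification.

This article answers that question up to constants, under the assumptions of Sections 2.2 and 3.2. For effects in a spline space of dimension $O(\log p)$, not knowing the covariance multiplies the squared signal threshold by the factor $R$ in Table 1. Equivalently, $N$ pixels are worth $N_e=N/R$ pixels with known covariance. The upper bound allows non-Gaussian errors, growing sparsity, and correlated covariates with no irrepresentable condition. The lower bound holds for every procedure. In favorable cases the identifiable effects have size $\{\log(p)/(nN_e)\}^{1/2}$, far below the usual barrier. As a by-product, identification of finitely many fixed effects of arbitrary shape extends to $\log p=o(n)$, with only two error moments.

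**Table 1.** Orders of $R$ and $N_e$ when $\eta_i$ has smoothness $m\ge1$.

| Resolution | Price $R$ | Effective pixels $N_e$ |
|---|---|---|
| $N\le n^m$ | $1$ | $N$ |
| $n^m\le N\le n^{m+1+1/(2m)}$ | $(N/n^m)^{1/(2m+1)}$ | $(nN^2)^{m/(2m+1)}$ |
| $N\ge n^{m+1+1/(2m)}$ | $N/n^{m+1}$ | $n^{m+1}$ |

Section 2 defines signal strength and constructs a space of spatial weights. Section 3 presents the identification procedure, its properties, and the lower bounds. Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Spatial Weights and Their Approximation

We regard images as vectors in $\mathbb R^N$, $N\ge2$, with inner product $\langle g,h\rangle=N^{-1}\sum_jg(\boldsymbol s_j)h(\boldsymbol s_j)$ and norm $\|\cdot\|$. Coefficients are classified by their values on the pixels. The symbol $|\cdot|$ denotes the ordinary Euclidean norm or the size of a set. Put
$$e_i=\eta_i+\varepsilon_i,\qquad\mathcal A=\mathcal A_c\cup\mathcal A_v,\qquad K=\max(|\mathcal A|,1),\qquad\ell=\log\max(p,n).$$
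For $k\in\mathcal A_c$, write $f_k=\alpha_k\mathbf 1$.

### 2.1. The Approximation Method

#### 2.1.1. Splines and Signal Strength

Fix an orthonormal basis $\phi_1=\mathbf 1,\phi_2,\dots,\phi_N$. The leading example is obtained by orthonormalizing bivariate splines over successively refined triangulations. Let $\mathcal S_J$ be the span of the first $J$ elements and $P_J$ the projection onto it, with $P_J=I$ for $J\ge N$.

A weight $w\in\mathbb R^N$ turns an image into the scalar $\langle w,Y_i\rangle$, whose error variance is $V(w)=\mathrm E\langle w,e_1\rangle^2$. A weight can show that an effect varies only if it is orthogonal to constants. We therefore let $\mathcal T_k=\mathbb R^N$ for $k\in\mathcal A_c$ and $\mathcal T_k=\mathbf 1^\perp$ for $k\in\mathcal A_v$, and define
$$I_k(\tau)=\max_{0\ne w\in\mathcal T_k}\frac{\langle w,f_k\rangle^2}{V(w)+\tau\|w\|^2},\qquad v(\tau)=\min_{\langle w,\mathbf 1\rangle=1}\{V(w)+\tau\|w\|^2\}. \tag{2}$$
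Let $\Sigma_e$ be the covariance matrix of $e_1$. Then
$$I_k(0)=f_k^\top\Sigma_e^{-1}f_k\quad(k\in\mathcal A_c),\qquad I_k(0)=\min_a(f_k-a\mathbf 1)^\top\Sigma_e^{-1}(f_k-a\mathbf 1)\quad(k\in\mathcal A_v).$$
Thus $I_k(0)$ is the squared Mahalanobis distance from $f_k$ to the next simpler structure, and $v(0)$ is the generalized least squares variance. The argument $\tau$ adds $N\tau$ to the noise variance at each pixel.

#### 2.1.2. The Weight Space

For the smoothness index $m>0$ of Assumption 3 below, define
$$J_*=\min\{N,\lceil(nN^2)^{1/(2m+1)}\rceil\},\qquad R=1+\Big(\frac{J_*}{n}\Big)^{1/2}+\frac N{n^{m+1}},\qquad N_e=\frac NR. \tag{3}$$
For $m\ge1$ these quantities have the orders in Table 1.

Set aside the first $q=\lfloor c_0n\rfloor$ subjects as references, where $c_0\le1/5$ is a sufficiently small constant. With $J=\max(J_*,q)$ and $Q=P_J-P_q$, let
$$\widehat W=\mathcal S_q+\operatorname{span}\{QY_1,\dots,QY_q\}. \tag{4}$$
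This space has dimension at most $2q$. It contains the coarse splines together with band-pass filtered reference images. Approximation in the span of a random sample is familiar from randomized linear algebra (Halko, Martinsson, and Tropp 2011). The issue here is the effect of pixel noise on that span.

### 2.2. Theoretical Properties

Limits are taken as $n\to\infty$. The quantities $N$, $p$, $K$ and all distributions may depend on $n$, while the constants in the assumptions are fixed. Generic positive constants $c$ and $C$ depend only on these and on the tuning constants.

**Assumption 1 (Covariates).** The vectors $X_i\in\mathbb R^p$ are iid and independent of the errors. The smallest eigenvalue of $\Sigma=\mathrm EX_1X_1^\top$ is at least $\kappa>0$. For every $a$ with at most $2K$ nonzero entries, $\mathrm E\exp(a^\top X_1)\le\exp(B^2|a|^2/2)$.

**Assumption 2 (Errors).** The pairs $(\eta_i,\varepsilon_i)$ are iid, and $\eta_i$ is independent of $\varepsilon_i$. The $\varepsilon_{ij}$ are independent over $j$, have variance at least $\sigma^2>0$, and satisfy $\mathrm E\exp(t\varepsilon_{ij})\le\exp(B^2t^2/2)$ for all $t$. For all $w$, $\mathrm E\langle w,\eta_1\rangle^4\le\kappa_4(\mathrm E\langle w,\eta_1\rangle^2)^2$.

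**Assumption 3 (Smoothness).** $\mathrm E\|\eta_1\|^2\le L$, and $\mathrm E\|\eta_1-P_j\eta_1\|^2\le Lj^{-m}$ for all $j\ge1$.

*Remark 1.* When $K$ is bounded, uniformly bounded covariates satisfy the tail condition in Assumption 1. Gaussian processes satisfy Assumption 2 with $\kappa_4=3$. Continuous splines of sufficient degree on a quasi-uniform triangulation of mesh $h$ have dimension $O(h^{-2})$, and they approximate functions with $m$ bounded derivatives to order $h^m$ (Lai and Schumaker 2007). Hence Assumption 3 holds for the spline basis if the $W^{m,\infty}$ norm of $\eta_1$ has a bounded second moment. Nothing is assumed about eigengaps or about the rank of the covariance.

The first theorem shows that $\widehat W$ reproduces any given weight at the cost of a ridge term with parameter $1/N_e$.

**Theorem 1.** Suppose that Assumptions 1–3 hold and $K\le n^{1/2}$. Given at most $n$ nonrandom weights $w$, with probability tending to one each has a counterpart $\widehat w\in\widehat W$ such that
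$$P_q\widehat w=P_qw,\qquad V(\widehat w-w)\le C\|w\|^2/N_e .$$

## 3. Sparse Learning and Structure Identification

### 3.1. Covariance-Adjusted Estimator

Choose $1\le D\le N$ and a weight space $W\supset\mathcal S_D$. Effects in $\mathcal S_D$ will be detected in the Mahalanobis norm, and all other effects in the $L_2$ norm. For a subspace $\mathcal S\subset W$, the *controls from* $W\ominus\mathcal S$ are the scores $\langle Y_i,w_j\rangle$, where the $w_j$ form a basis of the orthogonal complement of $\mathcal S$ in $W$.

The procedure calls one selection routine three times. The routine takes responses $y_i$ in a Euclidean space $H$, a matrix $Z$ of controls, and a set $F$ of covariates that are never penalized. It also takes one of two scale maps on $H^n$:
$$\Phi_{\rm iso}(x)=\Big(\frac1n\sum_i\|x_i\|^2\Big)I,\qquad\Phi_{\rm full}(x)=\frac1n\sum_ix_i\otimes x_i.$$
Set $d=1$ for the first map and $d=\dim H$ for the second. Let $\lambda=\omega\{(d+\ell)/n\}^{1/2}$, where $\omega$ is a fixed constant that is sufficiently large in terms of $B$ and $\kappa$.

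For a positive definite operator $M$, put $\|h\|_M^2=\langle h,M^{-1}h\rangle$. Let $\mathrm{Fit}(M,F')$ denote any minimizer of
$$\frac1{2n}\sum_i\Big\|y_i-\sum_kX_{ik}b_k-\sum_jZ_{ij}\gamma_j\Big\|_M^2+\lambda\sum_{k\notin F'}\|b_k\|_M,\qquad b_k,\gamma_j\in H. \tag{5}$$
The routine has two phases.

* **Scaling.** Let $M_0=\Phi(\widehat r)+I/N$, where $\widehat r$ is the least squares residual of $y$ on $(X_F,Z)$. With $\widehat r_t$ the residual of $\mathrm{Fit}(M_t,F)$, set
$$M_{t+1}=2\Phi(\widehat r_t)+M_t/16+I/N.$$
Stop after $\lceil\log_4(N\|M_0\|_{\rm op})\rceil$ updates and call the result $M$.
* **Release.** Start from $F_0=F$. With $\widehat b$ from $\mathrm{Fit}(M,F_t)$, set $F_{t+1}=F\cup\{k:\|\widehat b_k\|_M>\omega\lambda\}$. Return the set obtained after $\lceil\log_4p\rceil+1$ updates.

The release phase and its contraction argument are adapted from Zhang (2013). The scaling phase is a matrix analog of the scaled lasso (Sun and Zhang 2012). The three calls are as follows.

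| Step | Response | Controls from | $F$ | Scale map | Output |
|---|---|---|---|---|---|
| 1 | $(I-P_D)Y_i$ | none | $\emptyset$ | $\Phi_{\rm iso}$ | $\widehat F$ |
| 2 | $(P_D-P_1)Y_i$ | $W\ominus\mathcal S_D$ | $\widehat F$ | $\Phi_{\rm full}$ | $\widehat{\mathcal A}_v$ |
| 3 | $P_1Y_i$ | $W\ominus\mathcal S_1$ | $\widehat{\mathcal A}_v$ | $\Phi_{\rm full}$ | $\widehat{\mathcal A}$ |

A step whose response space is $\{0\}$ returns its input set. We put $\widehat{\mathcal A}_c=\widehat{\mathcal A}\setminus\widehat{\mathcal A}_v$. The order of the steps matters: once the earlier steps have succeeded, every covariate that affects the controls is unpenalized.

Finally, we regress $\langle Y_i,\mathbf 1\rangle$ on $X_{\widehat{\mathcal A}}$ and the controls of Step 3. The coefficients indexed by $\widehat{\mathcal A}_c$ form the estimator $\widehat\alpha$.

### 3.2. Technical Assumptions and Asymptotic Properties

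**Assumption 4 (Dimensions).** $K(K+D+\ell)\le cn$ for a sufficiently small constant $c$.

Write $\ell_k=\ell$ for $k\in\mathcal A_c$ and $\ell_k=D+\ell$ for $k\in\mathcal A_v$, and let $V_n(w)=n^{-1}\sum_i\langle w,e_i\rangle^2$. The next result places no distributional assumption on the errors.

**Theorem 2.** Suppose that Assumptions 1 and 4 hold, and let $W\supset\mathcal S_D$ be nonrandom with $\dim W\le n/2$. There is a constant $C$ with the following property. Condition on errors for which

(a) every $f_k\notin\mathcal S_D$ satisfies $n\|f_k-P_Df_k\|^2\ge C\ell\,(n^{-1}\sum_i\|e_i\|^2+1/N)$;

(b) for every nonzero $f_k\in\mathcal S_D$, some nonzero $w\in W\cap\mathcal T_k$ satisfies $n\langle w,f_k\rangle^2\ge C\ell_k\{V_n(w)+\|w\|^2/N\}$.

Then $\widehat{\mathcal A}_c=\mathcal A_c$ and $\widehat{\mathcal A}_v=\mathcal A_v$ with conditional probability at least $1-Ce^{-\ell}$.

**Corollary 1.** Suppose that Assumption 1 holds and that $K$ and $\max_i\mathrm E\|e_i\|^2$ are bounded. Suppose also that $|\alpha_k|$, $k\in\mathcal A_c$, and $\|f_k-P_1f_k\|$, $k\in\mathcal A_v$, are bounded away from zero. If $\log p=o(n)$, the procedure with $D=1$ and $W=\mathcal S_1$ identifies both sets with probability tending to one.

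This is the fixed-signal setting of Li, Wang, and Wang (2021), with norms taken on the pixel grid. It needs neither smoothness nor a resolution condition. We now state the main result.

**Theorem 3.** Suppose that Assumptions 1–4 hold. Apply the procedure with $W=\widehat W$ to the $n-q$ subjects outside the reference set. There is a constant $C$ such that, if
$$nI_k(1/N_e)\ge C\ell_k\quad\text{for every nonzero }f_k\in\mathcal S_D, \tag{6}$$
$$n\|f_k-P_Df_k\|^2\ge C\ell\quad\text{for every }f_k\notin\mathcal S_D, \tag{7}$$
then $\Pr(\widehat{\mathcal A}_c=\mathcal A_c,\ \widehat{\mathcal A}_v=\mathcal A_v)\to1$. In particular, (6) holds if $nI_k(0)\ge C'R\,\ell_k$ for a suitable constant $C'$.

**Corollary 2.** If $\Sigma_e$ is known and $W=\mathcal S_D+\Sigma_e^{-1}\mathcal S_D$ is used instead, Theorem 3 holds with (6) replaced by $nI_k(0)\ge C\ell_k$.

*Remark 2.* Taking $w=\mathbf 1$ or $w=f_k-P_1f_k$ in (2) shows that, for $D=O(\ell)$, condition (6) never requires more than an $L_2$ signal of order $(\ell/n)^{1/2}$. It can require much less. Suppose that $\eta_i$ takes values in an unknown subspace. Let $\delta_k$ be the distance from $f_k$ to that subspace, enlarged by the constants when $k\in\mathcal A_v$. Using the residual of this projection as the weight gives $I_k(1/N_e)\ge cN_e\delta_k^2$. Hence
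$$\delta_k\ge C\{\ell_k/(nN_e)\}^{1/2}$$
suffices. The constant effects in Simulation Study 1 of Li, Wang, and Wang (2021), where $\eta_i$ has rank two, are of this kind.

**Theorem 4.** Suppose that the conditions of Theorem 3 hold, $K=o(n^{1/2})$, and $\mathcal A_c\neq\emptyset$. For a nonrandom unit vector $t$ indexed by $\mathcal A_c$, let $\widehat s_t$ be the ordinary least squares standard error of $t^\top\widehat\alpha$ in the final regression. Then
$$t^\top(\widehat\alpha-\alpha)/\widehat s_t\xrightarrow{D}N(0,1),$$
and with probability tending to one,
$$n\widehat s_t^{\,2}\le Cv(1/N_e)\le C'\min\{Rv(0),1\}.$$

The rate is thus never slower than root-$n$. In the setting of Remark 2, with $\mathbf 1$ at a fixed positive distance from the subspace, the error is $O_P\{(nN_e)^{-1/2}\}$.

### 3.3. Lower Bounds

Let $\mathcal G$ be the class of error laws with $\varepsilon_{ij}\sim N(0,\sigma^2)$ and Gaussian $\eta_i$ satisfying Assumption 3. Let the covariates be independent random signs. These models satisfy Assumptions 1–3 when $\kappa\le1\le B$, $\sigma\le B$ and $\kappa_4\ge3$.

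**Theorem 5.** There is a constant $c>0$, depending only on $m$, $L$ and $\sigma$, such that the following statements hold for any sequence $N\ge2$.

(i) Suppose that $p\ge n$ and $\log p\le n$. Fix $\phi\in\{\phi_1,\phi_2\}$. Consider the models with errors in $\mathcal G$ and a single active coefficient $f_k=a\phi$, where $a^2=L\log(p)/(48n)$ and $nI_k(0)\ge cR\log p$. Every procedure satisfies
$$\liminf_{n\to\infty}\ \sup\ \Pr\{(\widehat{\mathcal A}_c,\widehat{\mathcal A}_v)\ne(\mathcal A_c,\mathcal A_v)\}\ge3/4,$$
where the supremum is over these models.

(ii) Suppose it is known that $f_1=\alpha\mathbf 1$ is the only active coefficient. Every estimator satisfies
$$\liminf_{n\to\infty}\ \sup_{\alpha\ne0,\ \mathcal G}\ \Pr\{n(\widehat\alpha-\alpha)^2\ge cRv(0)\}\ge3/8.$$

*Remark 3.* Let $p\ge n$, $D=O(\log p)$, and let all effects lie in $\mathcal S_D$. Under Assumption 4, Theorems 3 and 5 show that the minimax threshold for $I_k(0)$ has order $R\log(p)/n$. This holds for constant effects and, when $D\ge2$, for varying effects. With known covariance the order is $\log(p)/n$, by Corollary 2 and the last paragraph of Section A.6. Part (i) also shows that (7) cannot be weakened in order when $D=1$. Part (ii) shows that the factor $R$ in Theorem 4 is unavoidable.

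*Remark 4.* The two growing terms in $R$ have different origins. The term $(J_*/n)^{1/2}$ comes from one weak noise pattern hidden among $J_*$ basis functions. Its scale is that of the phase transition for sample eigenvectors (Paul 2007). The term $N/n^{m+1}$ comes from noise spread over more directions than there are subjects.

## 4. Discussion

Spatial correlation can lower the signal needed for structure identification by a polynomial factor. When the covariance is unknown, the gain guaranteed over the smoothness class corresponds to $N_e$ effective pixels. This number never exceeds $n^{m+1}$, however fine the grid.

The results have four limitations. First, the thresholds are sharp in order, not in constants. Second, the procedure uses $m$, and its tuning constants depend on the bounds in Assumptions 1 and 2. Third, for $D>1$ each effect must either belong to $\mathcal S_D$ or be separated from it as in (7). The choice $D=1$ removes this restriction, but then only constant effects benefit from the covariance. Fourth, we do not claim optimal dependence on $D$ when $D\gg\log p$. The article is theoretical, and finite-sample performance remains to be examined.

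## Appendix: Proofs

### A.1. Preliminaries

We use three published inequalities.

**(P1)** (Hsu, Kakade, and Zhang 2012, Theorem 2.1.) Suppose that $\mathrm E\exp(a^\top U)\le\exp(B^2|a|^2/2)$ for all $a$, and let $\Gamma\succeq0$. Then $U^\top\Gamma U\le4B^2(\operatorname{tr}\Gamma+t\|\Gamma\|_{\rm op})$ with probability at least $1-e^{-t}$.

**(P2)** Let $\Pi$ be a nonrandom $n\times n$ orthogonal projection, and put $\rho=\operatorname{tr}\Pi/n$ and $\widehat\Sigma=X^\top\Pi X/n$. Under Assumption 1, for $|T|\le2K$ and $|T|+t\le n$,
$$\|(\widehat\Sigma-\rho\Sigma)_{TT}\|_{\rm op}\le C\{(|T|+t)/n\}^{1/2}$$
with probability at least $1-2e^{-t}$. This is the Hanson–Wright inequality (Rudelson and Vershynin 2013), applied to $Xa$ for each $a$ in a $1/4$-net of the unit sphere of $\mathbb R^T$ with at most $9^{|T|}$ points.

**(P3)** Let $z_1,\dots,z_q$ be iid random vectors. Let $\mathcal U$ be a set of vectors $u$ with $\mathrm E\langle u,z_1\rangle^2=1$ and $\mathrm E\langle u,z_1\rangle^4\le\kappa'$. With independent random signs $\epsilon_l$, put $\mathfrak w=\mathrm E\sup_{\mathcal U}\langle u,q^{-1/2}\sum_l\epsilon_lz_l\rangle$. There is $c_1=c_1(\kappa')\in(0,1)$ such that, if $\mathfrak w\le c_1q^{1/2}$, then
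$$\inf_{\mathcal U}q^{-1}\sum_l\langle u,z_l\rangle^2\ge c_1\quad\text{with probability at least }1-e^{-c_1q}.$$

This is Mendelson's small-ball method. By the Paley–Zygmund inequality, $\Pr(|\langle u,z_1\rangle|\ge1/2)\ge\pi_0=9/(16\kappa')$. Proposition 5.1 of Tropp (2015) then gives
$$\inf_{\mathcal U}\Big(\sum_l\langle u,z_l\rangle^2\Big)^{1/2}\ge\pi_0q^{1/2}/4-2\mathfrak w-t/4$$
with probability at least $1-e^{-t^2/2}$. Take $t=\pi_0q^{1/2}/4$ and $c_1=\pi_0^2/64$.

Assumptions 2 and 3 imply
$$\sigma^2\|w\|^2/N\le V(w)\le(L+B^2)\|w\|^2,\qquad\mathrm E\langle w,e_1\rangle^4\le CV(w)^2,\qquad\mathrm E\|e_1\|^4\le C. \tag{A.1}$$
The last bound follows from the preceding one by Minkowski's inequality applied to $\sum_j\langle\phi_j,e_1\rangle^2$. Note also that $1\le R\le3N$.

### A.2. Proof of Theorem 1

Write $w=P_qw+h+h'$, where $h=Qw$ and $h'=(I-P_J)w$. If $J\ge N$, then $h'=0$. Otherwise $J\ge J_*\ge(nN^2)^{1/(2m+1)}$, so $J^{-m}\le(J_*/n)^{1/2}/N$. In either case
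$$V(h')\le C\|w\|^2/N_e. \tag{A.2}$$
It remains to approximate $h$. We may assume $Q\ne0$.

*A lower bound for the reference covariance.* Let $\tau=C_0/N_e$, so that $\tau\ge C_0n^{-m-1}$. Apply (P3) to $z_l=(Q\eta_l,X_{l\mathcal A})$ and the set
$$\mathcal U=\{(g,b):g\in\operatorname{range}Q,\ \ \mathrm E(\langle g,\eta_1\rangle+b^\top X_{1\mathcal A})^2=1,\ \ \tau\|g\|^2\le1\}.$$
Fourth moments are bounded on $\mathcal U$ by Assumptions 1 and 2. Also $|b|^2\le1/\kappa$ on $\mathcal U$, so
$$\mathfrak w\le(Lq^{-m}/\tau)^{1/2}+B(K/\kappa)^{1/2}\le c_1q^{1/2}$$
for large $C_0$ and $n$. By homogeneity, with probability tending to one, all $g\in\operatorname{range}Q$ and all $b$ satisfy
$$\mathrm E\langle g,\eta_1\rangle^2\le\mathrm E(\langle g,\eta_1\rangle+b^\top X_{1\mathcal A})^2\le\max\Big\{\tau\|g\|^2,\ \frac1{c_1q}\sum_{l\le q}(\langle g,\eta_l\rangle+b^\top X_{l\mathcal A})^2\Big\}.$$
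Let $\Pi_{\mathcal A}$ be the projection in $\mathbb R^q$ orthogonal to the active covariate columns of the reference subjects. On $\operatorname{range}Q$, define $Tg=q^{-1/2}\Pi_{\mathcal A}(\langle g,\eta_l\rangle)_{l\le q}$ and $\widehat G=T^*T$. Minimizing over $b$ gives
$$\mathrm E\langle g,\eta_1\rangle^2\le c_1^{-1}\langle g,(\widehat G+\tau I)g\rangle. \tag{A.3}$$

*The approximating weight.* Put
$$g=\tau(\widehat G+\tau I)^{-1}h,\qquad a=T(\widehat G+\tau I)^{-1}h.$$
The spectral theorem gives
$$T^*a=h-g,\qquad\|g\|\le\|h\|,\qquad\langle g,(\widehat G+\tau I)g\rangle\le\tau\|h\|^2,\qquad|a|^2\le\|h\|^2/(4\tau).$$
By (A.3), $V(g)\le C\|w\|^2/N_e$. Since $a$ is orthogonal to the active covariate columns, the regression function cancels in
$$\widehat h:=q^{-1/2}\sum_la_lQY_l=h-g+\zeta,\qquad\zeta=q^{-1/2}\sum_la_lQ\varepsilon_l.$$
Set $\widehat w=P_qw+\widehat h\in\widehat W$. Then $P_q\widehat w=P_qw$ and $\widehat w-w=\zeta-g-h'$.

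*The noise term.* The vector $a$ is independent of the measurement errors. If $a\neq0$, then conditionally on $a$ the vector $U=\sum_la_l\varepsilon_l/|a|$ satisfies the hypothesis of (P1), and
$$V(\zeta)=\frac{|a|^2}{qN}\,U^\top\Gamma U,\qquad\Gamma=Q\Sigma_eQ/N.$$
Here $\operatorname{tr}\Gamma\le Lq^{-m}+B^2J/N$ and $\|\Gamma\|_{\rm op}\le Lq^{-m}+B^2/N$. Take $t=2\log n$ in (P1) and use $J\ge q\ge\log n$. Outside an event of probability $1/n$, all the given weights satisfy
$$V(\zeta)\le\frac{C\|w\|^2}{NR}\Big(y\log n+\frac Jn\Big),\qquad y=\frac N{n^{m+1}}.$$
Clearly $J/n\le R^2$. We claim that $y\log n\le R^2$ for large $n$. This is immediate if $y\le1/\log n$. Otherwise
$$J_*/n\ge\min\{n^m/\log n,\ (n/\log n)^{2/(2m+1)}\},$$
so $R\ge\log n$ for large $n$, and the claim follows from $y\le R$. Therefore $V(\zeta)\le C\|w\|^2/N_e$. Combining this with (A.2) and the bound on $V(g)$ completes the proof. ∎

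### A.3. Proof of Theorem 2

We first analyze the selection routine.

**Lemma 1.** Suppose that Assumption 1 holds and $K(K+d+\ell)\le cn$. Let $y_i=\sum_{k\in S}X_{ik}b_k+e_i'$, where $F\subset S$ and $|S|\le K$. Let $e'$ and $Z$ be nonrandom, with $\operatorname{rank}Z\le n/2$. Let $\Pi$ project orthogonally to the columns of $Z$, and put
$$\xi=\Pi e',\qquad M_*=\Phi(\xi)+I/N.$$
If $\|b_k\|_{M_*}^2\ge C(d+\ell)/n$ for all $k\in S\setminus F$, the routine returns $S$ with probability at least $1-Ce^{-\ell}$.

*Proof.* Profiling out $\gamma$ in (5) replaces $(y,X)$ by $(\Pi y,\widetilde X)$, where $\widetilde X=\Pi X$. Let $b^o$ be the least squares fit on $S$, extended by zero, and let $r$ be its residual. In whichever norm on $H$ is in use, write
$$|b|_1=\sum_k\|b_k\|,\qquad|b|_2^2=\sum_k\|b_k\|^2,\qquad\|x\|_n^2=n^{-1}\sum_i\|x_i\|^2.$$
Both scale maps have the following properties:

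* $\Phi(x+x')\preceq2\Phi(x)+2\Phi(x')$.
* $\Phi(x+x')=\Phi(x)+\Phi(x')$ if the coordinate columns of $x$ are orthogonal in $\mathbb R^n$ to those of $x'$.
* $\Phi(x)\preceq\delta M$ if $\|x\|_n^2\le\delta$ in the $M$-norm. For $\Phi_{\rm iso}$ this is needed only for multiples $M$ of the identity.

*Step 1: the design.* Here $\rho\ge1/2$. By (P2) and a union bound, with probability at least $1-Ce^{-\ell}$,
$$\max_{|T|\le2K}\|(\widehat\Sigma-\rho\Sigma)_{TT}\|_{\rm op}\le\delta_1=C(K\ell/n)^{1/2}.$$
On the same event, the bound $\delta_2=C\{(K+\ell)/n\}^{1/2}$ holds for all $T=S\cup\{k\}$.

Following Loh and Wainwright (2012), sort the entries of any $\Delta\in H^p$ by decreasing norm and split them into blocks of size $K$. The $|\cdot|_2$ norms of the blocks sum to at most $|\Delta|_2+K^{-1/2}|\Delta|_1$. Consequently, in any Euclidean norm on $H$,
$$|\Delta|_1\le5K^{1/2}|\Delta|_2\quad\Longrightarrow\quad\|\widetilde X\Delta\|_n^2\ge(\kappa/2-36\delta_1)|\Delta|_2^2\ge\kappa|\Delta|_2^2/4. \tag{A.4}$$

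*Step 2: the oracle fit.* Work in the $M_*$-norm. The whitened matrix of $\xi$ has squared operator norm at most $n$ and squared Frobenius norm at most $nd$. Put $\lambda_0=\{(d+\ell)/n\}^{1/2}$. For any fixed $a$ with at most $2K$ nonzero entries, (P1) gives
$$\|a^\top X^\top\xi/n\|_{M_*}\le C|a|\lambda_0 \tag{A.5}$$
with probability at least $1-e^{-2\ell}$. Apply this to three families, all of bounded norm:

* the coordinate vectors in $S$;
* the columns of $\Sigma_{SS}^{-1}$;
* for $k\notin S$, the vector equal to $1$ at $k$ and to $-\Sigma_{SS}^{-1}\Sigma_{Sk}$ on $S$.

With $g=X_S^\top\xi/n$, the first family gives $|g|_2\le CK^{1/2}\lambda_0$. We have
$$b_S^o-b_S=\widehat\Sigma_{SS}^{-1}g,\qquad\widetilde X_k^\top r/n=X_k^\top\xi/n-\widehat\Sigma_{kS}\widehat\Sigma_{SS}^{-1}g.$$
Replace $\widehat\Sigma$ by $\rho\Sigma$ in these expressions. Each entry changes by at most $C\delta_2|g|_2\le C\lambda_0$, because $K(K+\ell)\le n$. The resulting terms are bounded by (A.5) for the other two families. Since $\widetilde X_S^\top r=0$, we obtain
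$$\max_{k\in S}\|b_k^o-b_k\|_{M_*}+\max_k\|\widetilde X_k^\top r/n\|_{M_*}\le C\lambda_0, \tag{A.6}$$
where $C$ depends only on $B$ and $\kappa$.

Moreover, $\|\xi-r\|_n^2\le C|g|_2^2\le1/2$. Together with $\Phi(\xi)=\Phi(r)+\Phi(\xi-r)$, this gives
$$M_*/2\preceq M^o:=\Phi(r)+I/N\preceq M_*.$$
Thus, for large $\omega$, the left side of (A.6) is at most $\lambda/2$ in the norm of every $M\succeq M^o$.

*Step 3: one convex program.* Let $M\succeq M^o$, and let $\mathcal E$ be the symmetric difference of $F'$ and $S$. Suppose that $|\mathcal E|\le K$, and put $U=S\cup F'$. Let $\Delta=\widehat b-b^o$, where $\widehat b$ comes from $\mathrm{Fit}(M,F')$. Comparing the objective at $\widehat b$ and at $b^o$ gives, in the $M$-norm,
$$\tfrac12\|\widetilde X\Delta\|_n^2\le\tfrac\lambda2|\Delta_{S^c}|_1+\lambda|\Delta_{S\setminus F'}|_1-\lambda|\Delta_{U^c}|_1.$$
Hence
$$\|\widetilde X\Delta\|_n^2+\lambda|\Delta_{U^c}|_1\le2\lambda|\Delta_{\mathcal E}|_1.$$
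Since $|U|\le2K$, we have $|\Delta|_1\le3|\Delta_U|_1\le5K^{1/2}|\Delta|_2$. Now (A.4) yields
$$|\Delta|_2\le8\lambda|\mathcal E|^{1/2}/\kappa,\qquad\|\widetilde X\Delta\|_n^2\le16\lambda^2|\mathcal E|/\kappa. \tag{A.7}$$

*Step 4: scaling.* Because $F\subset S$, we have $M_0\succeq M^o$. Suppose that $M_t\succeq M^o$. For small $c$, (A.7) gives $\Phi(r-\widehat r_t)\preceq M_t/32$. Therefore
$$\Phi(r)\preceq2\Phi(\widehat r_t)+M_t/16,\qquad\Phi(\widehat r_t)\preceq2\Phi(r)+M_t/16.$$
It follows that
$$M^o\preceq M_{t+1}\preceq4\Phi(r)+I/N+M_t/4.$$
By induction and the choice of the number of updates,
$$M^o\preceq M\preceq6\Phi(r)+3I/N\preceq6M_*.$$

*Step 5: release.* For $k\in S\setminus F$, the signal condition gives
$$\|b_k^o\|_M\ge6^{-1/2}\|b_k\|_{M_*}-\lambda/2>2\omega\lambda.$$
Let $\mathcal E_t$ be the symmetric difference of $F_t$ and $S$, so that $|\mathcal E_0|\le K$. Every $k\in\mathcal E_{t+1}$ has $\|\Delta_k\|_M>\omega\lambda$. By (A.7), for $\omega\ge16/\kappa$,
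$$|\mathcal E_{t+1}|\le64|\mathcal E_t|/(\kappa\omega)^2\le|\mathcal E_t|/4.$$
Since $K\le p$, the final symmetric difference is empty. ∎

We now prove the theorem. Condition on the errors, and let $F_*=\{k:f_k\notin\mathcal S_D\}$. It suffices to analyze each step with the correct input set and then intersect the three events.

For Step 1 of the procedure, apply Lemma 1 with $S=F_*$ and no controls. Condition (a) implies the required signal bound.

For Step 2, take $F=F_*$ and $S=\mathcal A_v$. The controls equal $Z^0+X_F\Lambda$ for some matrix $\Lambda$, where $Z^0$ contains the scores of the errors alone. The covariates in $F$ are never penalized, so replacing the controls by $Z^0$ only reparametrizes $b_F$. It changes neither the residuals nor the coefficients outside $F$. Hence Lemma 1 applies with the nonrandom matrix $Z^0$.

Take $k\in S\setminus F$, with $w$ as in (b), and put $x=P_Dw$. Then $x\in H$, and $b_k=(P_D-P_1)f_k$ satisfies $\langle x,b_k\rangle=\langle w,f_k\rangle$. The projection $\Pi$ annihilates the error scores of $w-x\in W\ominus\mathcal S_D$. Therefore
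$$\langle x,\Phi(\xi)x\rangle=n^{-1}\big|\Pi(\langle w,e_i\rangle)_{i\le n}\big|^2\le V_n(w).$$
By the Cauchy–Schwarz inequality,
$$\|b_k\|_{M_*}^2\ge\frac{\langle x,b_k\rangle^2}{\langle x,M_*x\rangle}\ge\frac{\langle w,f_k\rangle^2}{V_n(w)+\|w\|^2/N}.$$
Thus (b) gives the required signal bound.

Step 3 is treated identically, with $F=\mathcal A_v$, $S=\mathcal A$, $x=P_1w$ and $d=1$. ∎

### A.4. Proofs of Theorem 3 and the Corollaries

Assumption 4 gives $D\le q$ and $K\le n^{1/2}$. Also $\dim\widehat W\le2q\le(n-q)/2$.

For each nonzero $f_k\in\mathcal S_D$, let $w_k$ attain $I_k(1/N_e)$, and let $\widehat w_k$ be given by Theorem 1. Since $P_q\widehat w_k=P_qw_k$, we have $\widehat w_k\in\mathcal T_k$ and $\langle\widehat w_k,f_k\rangle=\langle w_k,f_k\rangle$. Moreover,
$$V(\widehat w_k)\le C\{V(w_k)+\|w_k\|^2/N_e\}.$$

Condition on the reference subjects, and take empirical averages over the remaining ones. By (A.1) and Chebyshev's inequality, with probability at least $1-CK/n$, the average of $\|e_i\|^2$ is at most $C$ and
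$$V_n(\widehat w_k)+\|\widehat w_k\|^2/N\le CV(\widehat w_k)\quad\text{for all these }k.$$
Conditions (6) and (7) now imply (b) and (a) of Theorem 2, which proves consistency.

The final assertion of Theorem 3 follows from (A.1), which gives
$$I_k(\tau)\ge I_k(0)/(1+N\tau/\sigma^2).$$

For Corollary 1, take $w=\mathbf 1$ in (b). Then use $V_n(\mathbf 1)\le n^{-1}\sum_i\|e_i\|^2=O_P(1)$ and $\ell/n\to0$.

For Corollary 2, the weight attaining $I_k(0)$ has the form $\Sigma_e^{-1}(f_k-a\mathbf 1)$ and therefore lies in $W$. Since $\dim W\le2D$, the preceding argument applies without Theorem 1. ∎

### A.5. Proof of Theorem 4

By Theorem 3, it suffices to study the regression on the true sets. Condition on the reference subjects, and write $n'=n-q$. Let $w_0$ minimize $V$ over $\{w\in\widehat W:\langle w,\mathbf 1\rangle=1\}$. Put $v_0=V(w_0)$ and $u_i=\langle w_0,e_i\rangle$. Theorem 1, applied to the weight attaining $v(1/N_e)$, gives $v_0\le Cv(1/N_e)$ with probability tending to one.

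As in Section A.3, we may replace the controls by their error parts $z_i$. This leaves $\widehat\alpha$ and $\widehat s_t$ unchanged. Choose the basis so that $z_i$ has identity covariance. Optimality of $w_0$ makes $u_i$ uncorrelated with $z_i$. Since $w_0-\mathbf 1\in\widehat W\ominus\mathcal S_1$, the projected regression error is $\xi=\Pi u$.

*The projected errors.* The vectors $(u_i/v_0^{1/2},z_i)$ are isotropic and have dimension at most $2q$. Their linear functionals have bounded kurtosis by (A.1). Let $\mathcal B_i$ be the event that the Gram matrix of these vectors, omitting subject $i$, is at least $cn'I$, and that $\sum_{j\ne i}u_j^2\le2n'v_0$.

Apply (P3) to the unit sphere, for which $\mathfrak w\le(2q)^{1/2}$. For small $c_0$, this and Chebyshev's inequality for $|u|^2$ show that, with probability tending to one, all the $\mathcal B_i$ hold and
$$cn'v_0\le|\xi|^2\le|u|^2\le2n'v_0. \tag{A.8}$$
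Let $\gamma_{(-i)}$ be the least squares coefficient of $u$ on $z$ without subject $i$. On $\mathcal B_i$ we have $|\gamma_{(-i)}|^2\le Cv_0$, and the leave-one-out formula gives $|\xi_i|\le|u_i-z_i^\top\gamma_{(-i)}|$. Both $\mathcal B_i$ and $\gamma_{(-i)}$ are independent of subject $i$, so $\mathrm E(\xi_i^4;\mathcal B_i)\le Cv_0^2$. Thus
$$\sum_i\xi_i^4/|\xi|^4=O_P(1/n). \tag{A.9}$$

*The normal limit.* Now condition on the errors as well, and extend $t$ by zero to $\mathcal A$. Put $g=X_{\mathcal A}^\top\xi/n'$. Its second moment gives $|g|=O_P(K^{1/2}|\xi|/n)$. By (P2), $\widehat\Sigma_{\mathcal A\mathcal A}-\rho\Sigma_{\mathcal A\mathcal A}$ has operator norm $O_P\{(K/n)^{1/2}\}$. Hence
$$t^\top(\widehat\alpha-\alpha)=t^\top\widehat\Sigma_{\mathcal A\mathcal A}^{-1}g=\frac1{\rho n'}\sum_i\xi_i\,t^\top\Sigma_{\mathcal A\mathcal A}^{-1}X_{i\mathcal A}+O_P\Big(\frac K{n^{1/2}}\frac{|\xi|}n\Big).$$
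The leading term has conditional variance
$$s_t^2=|\xi|^2\,t^\top\Sigma_{\mathcal A\mathcal A}^{-1}t/(\rho n')^2\asymp|\xi|^2/n^2.$$
It is asymptotically normal by (A.9) and Lyapunov's theorem. The remainder is $o_P(s_t)$ because $K=o(n^{1/2})$.

The residual sum of squares is $|\xi|^2\{1+O_P(K/n)\}$, on $\rho n'-|\mathcal A|$ degrees of freedom. Therefore $\widehat s_t/s_t\to1$ in probability, and (A.8) gives $n\widehat s_t^{\,2}\le Cv(1/N_e)$ with probability tending to one. Finally, (A.1) gives $v(1/N_e)\le(1+R/\sigma^2)v(0)$, while the weight $\mathbf 1$ gives $v(1/N_e)\le L+B^2+3$. ∎

### A.6. Proof of Theorem 5

Fix $\phi\in\{\phi_1,\phi_2\}$. Put $a_0^2=L/4$ and $v_\phi=\min\{V(w):\langle w,\phi\rangle=1\}$.

**Lemma 2.** For all large $n$, there is a prior on Gaussian laws of $\eta_i$ with the following properties.

(a) With prior probability tending to one, the error law belongs to $\mathcal G$ and $v_\phi\le C/R$.

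(b) For $\mu\in\mathbb R^n$, let $\bar P_\mu$ be the law of $(\mu_i\phi+e_i)_{i\le n}$ averaged over the prior. If $\delta=(\mu-\mu')/a_0$ satisfies $|\delta|^2\le n$, then $\mathrm{KL}(\bar P_\mu\|\bar P_{\mu'})\le3|\delta|^2$.

*Proof.* Below, the $\xi$'s and $g$'s are independent standard normal variables. The $g$'s are drawn once and define the prior. The $\xi$'s are drawn for each subject. The scores $\langle\varepsilon_i,\phi_j\rangle$ are independent $N(0,\sigma^2/N)$ variables, and $\sigma^2/N\le3\sigma^2/R$.

*Case 1: $R\le7$.* Take $\eta_i=a_0\xi_i\phi$. Then $v_\phi=a_0^2+\sigma^2/N\le C/R$, and the divergence is at most $|\delta|^2/2$.

*Case 2: $R>7$ and $(J_*/n)^{1/2}\ge(R-1)/2$.* Here $J_*>9n$. Put
$$r=J_*-2,\qquad\theta=\min(1,2^{-m-3}L/\sigma^2)(J_*/n)^{1/2},$$
and let
$$\eta_i=\xi_i(a_0\phi+b),\qquad b=\sigma\Big(\frac\theta{Nr}\Big)^{1/2}\sum_{j=1}^rg_j\phi_{j+2}.$$
With prior probability tending to one, $\theta/2\le N\|b\|^2/\sigma^2\le2\theta$.

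The inequality $J_*\le2(nN^2)^{1/(2m+1)}$ gives $(J_*/n)^{1/2}/N\le2^{m+1/2}J_*^{-m}$. Hence $\|b\|^2\le LJ_*^{-m}/2$. Since $b\in\mathcal S_{J_*}$, Assumption 3 holds. The variance $v_\phi$ is the residual variance from regressing the score on $\phi$ on the other scores, so
$$v_\phi=\frac{\sigma^2}N+\frac{a_0^2}{1+N\|b\|^2/\sigma^2}\le\frac CR.$$

To prove (b), reveal $T=\mu+a_0\xi$. By data processing, this can only increase the divergence. The only other informative coordinates are the $r$ vectors
$$\big(N^{1/2}\langle e_i,\phi_{j+2}\rangle/\sigma\big)_{i\le n},\qquad j=1,\dots,r.$$
Under the mixture and given $T$, they are iid $N\{0,\Gamma(\xi)\}$, where $\xi=(T-\mu)/a_0$ and $\Gamma(x)=I+\theta xx^\top/r$.

For $\Gamma,\Gamma'\succeq I$, the sum of the two divergences between $N(0,\Gamma)$ and $N(0,\Gamma')$ is
$$\tfrac12\|\Gamma^{-1/2}(\Gamma-\Gamma')\Gamma'^{-1/2}\|_F^2\le\tfrac12\|\Gamma-\Gamma'\|_F^2.$$
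The chain rule therefore gives
$$\mathrm{KL}\le\frac{|\delta|^2}2+\frac{\theta^2}{2r}\mathrm E\|\xi\delta^\top+\delta\xi^\top+\delta\delta^\top\|_F^2=\frac{|\delta|^2}2\Big\{1+\frac{\theta^2}r(2n+2+|\delta|^2)\Big\}.$$
For large $n$ we have $\theta^2(3n+2)/r\le4$, which proves (b).

*Case 3: $R>7$ and $N/n^{m+1}>(R-1)/2$.* Here $N>3n$. Put $r=2n+2$ and $\nu=L/\{2r(r+2)^m\}$, and let
$$\eta_i=\sum_{j=1}^r\xi_{ij}\big(a_0r^{-1/2}g_j\phi+\nu^{1/2}\phi_{j+2}\big).$$
The event $|g|^2\le2r$ has prior probability tending to one. On it, Assumption 3 holds and
$$v_\phi=\frac{\sigma^2}N+\frac{a_0^2|g|^2/r}{1+N\nu/\sigma^2}\le\frac CR.$$
Reveal the $n\times r$ matrix $\Xi=(\xi_{ij})$ and all measurement errors. The remaining information is a vector with conditional law $N(\mu,a_0^2\Xi\Xi^\top/r)$. The inverse Wishart identity $\mathrm E(\Xi\Xi^\top)^{-1}=I/(r-n-1)$ gives
$$\mathrm{KL}\le\frac{r|\delta|^2}{2(r-n-1)}=|\delta|^2.$$
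The three cases are exhaustive. ∎

*Proof of part (i).* Choose $k$ uniformly from $\{1,\dots,p\}$, draw the error law from the prior, and set $f_k=a\phi$, where $a^2=a_0^2\log(p)/(12n)$. Given the covariates, $\mu=aX_k$ and $|\mu|^2/a_0^2=\log(p)/12$. By Lemma 2(b), each of the $p$ mixture laws is within divergence $\log(p)/4$ of the law with no active covariate. Fano's inequality bounds the average probability of identifying $k$ by $1/4+\log2/\log p$.

In all three constructions, when $\phi=\phi_2$, the score on $\phi_1$ is independent noise. Hence the weight attaining $v_\phi$ lies in $\mathcal T_k$, and $I_k(0)=a^2/v_\phi$ for either choice of $\phi$. By Lemma 2(a), with prior probability tending to one the model belongs to $\mathcal G$ and has $nI_k(0)\ge cR\log p$. Discarding the complementary event proves (i).

*Proof of part (ii).* Take $\phi=\mathbf 1$, and compare $\alpha=1$ with $\alpha=1+a$, where $a^2=a_0^2/(24n)$. The divergence between the two mixtures is at most $1/8$, so their total variation distance is at most $1/4$ by Pinsker's inequality. Under one of them, $|\widehat\alpha-\alpha|\ge a/2$ with probability at least $3/8$. By Lemma 2(a), with prior probability tending to one the law belongs to $\mathcal G$ and $na^2/4\ge cRv(0)$. This proves (ii). ∎

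Finally, consider a known Gaussian error law, as in Remark 3. Take $f_k$ proportional to $\mathbf 1$, or to the $\Sigma_e^{-1}$-orthogonal residual of $\phi_2$ on $\mathbf 1$. The divergence from the model with no active covariate is then exactly $nI_k(0)/2$. The same Fano argument shows that $nI_k(0)=\log(p)/2$ does not suffice for consistent identification.
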